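# Approximating the Values of Posterior-Deterministic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove proved that the reachability value of a posterior-deterministic POMDP can be approximated. We extend the model by an adversary and allow any prefix-independent Borel objective Ω. Two players move concurrently, each receives a private signal about the initial state, and all later actions and observations are public.

We prove that approximating the probability that the first player can guarantee is Turing-equivalent to approximating the values of *fully observable* concurrent games whose objectives are positive Boolean combinations of copies of Ω. Consequently, the lower and upper values of posterior-deterministic games can be approximated in elementary time for all ω-regular objectives. For an objective that allows both liminf and limsup mean-payoff thresholds, approximating the lower value is impossible.

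## 1 Introduction

A controller with imperfect sensors is usually modelled by a partially observable Markov decision process (POMDP), or by a partially observable stochastic game when it faces an adversary. The basic quantitative question is with what probability the controller can guarantee its specification. In general this number cannot be approximated, even for reachability and without an adversary [MHC03].

Fijalkow et al. [FGKPV26] found a class that escapes this result. In a *posterior-deterministic* POMDP, a state, an action and an observation leave at most one possible successor. They approximate the reachability value in triply exponential time, and propose other objectives as a next step. This leads to a broader question: once posterior-determinism is assumed, what obstacle to value approximation does partial observation still create?

*Multiple-environment MDPs* [RS14] have a visible state and a hidden parameter that never changes. Bordais and Raskin [BR26] approximate their parity values under a prior. A posterior-deterministic POMDP can be encoded as an exponentially larger model of this kind (Section 3.2), so their result already handles ω-regular objectives for one player.

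*Fully observable concurrent games* are determined for Borel objectives [Mar98, MS98], and their ω-regular values are computable [dAM04]. Ashok et al. [ACKWW20] approximate the achievable vectors for several reachability objectives in turn-based games. This corresponds to an adversary who alone knows which objective counts. With a hidden state and symmetric information, long-run average values can be approximated under a Doeblin condition [CLSZ26].

*Games with incomplete information* give the players private signals about a fixed parameter [AM95, MZ71]. The existence of limit values for average payoffs is known in several subclasses [RV00, Zil21]. For repeated games with one informed player, the guaranteed payoff has also been characterised for tail-measurable payoffs [BLS25].

We study *posterior-deterministic games*, which combine concurrent moves, transitions that depend on the hidden state, and private initial information on both sides. Actions and observations are public. The *lower value* is the supremum of the winning probabilities that the first player can guarantee.

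> **Main theorem.** For every prefix-independent Borel objective Ω, the following problems reduce to each other in elementary time:
> 1. approximating the lower value of a posterior-deterministic game with objective Ω;
> 2. approximating the value of a fully observable concurrent game whose objective is a positive Boolean combination of copies of Ω.

For decidability, the cost of hidden information is therefore exactly the closure of the objective under conjunction and disjunction. The ω-regular objectives are closed under both, so their values can be approximated. We know of no published algorithm for ω-regular objectives in these games. Mean-payoff thresholds are not closed under these operations, and there the theorem gives undecidability.

The tree unfolding of [FGKPV26] does not carry over directly. A privately informed player can leak information arbitrarily slowly, and the meaning of an action depends on the unknown strategy that produced it. We instead list finitely many candidates for the whole value function. For any two that disagree, we build a fully observable game whose value refutes one of them.

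Comparing two functions where their difference is largest is classical for games with incomplete information [MZ71, RS01], as is the use of one guarantee for each type of the opponent [AM95]. Doubling the variables with a quadratic penalty comes from the theory of viscosity solutions [CIL92]. Our penalty is multiplicative, and it gives the two candidates one common tangent in all relevant states. Near that tangent we can remove the private information from the game.

Sections 2 and 3 give the definitions and results. Section 4 describes the algorithm and Section 5 proves it correct, using two lemmas proved in Section 6. Section 7 gives the converse reduction.

## 2 Preliminaries

**Objectives.** Let Σ be a countable set of colours. An *objective* is a Borel set $\Omega\subseteq\Sigma^\omega$. It is *prefix-independent* if adding or deleting a finite prefix never changes membership. We assume that there are colours ⊤ and ⊥ with $\top^\omega\in\Omega$ and $\bot^\omega\notin\Omega$, adding them if necessary. We use the same symbols for absorbing states of these colours.

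**Concurrent games.** A *concurrent game* has finitely many states, finite action sets at each state, and rational transition probabilities. Two players, Max (she) and Min (he), choose actions simultaneously, may randomise, and observe the whole past. Max maximises the probability that the sequence of states belongs to a given set $W$.

**Theorem 2.1** ([Mar98, MS98]). *If $W$ is Borel, the game has a value $\mathrm{val}(W)$. Moreover, $\mathrm{val}(W)$ is the supremum of $\mathrm{val}(Z)$ over closed sets $Z\subseteq W$.*

The closed sets can be taken to be sets of state sequences, since the projection of a closed set of plays is closed by compactness.

We also use Kuhn's theorem, by which private random choices can be replaced by an equivalent behavioural strategy. The first-order theory of the reals is decidable in elementary time, and algebraic witnesses can be computed in elementary time.

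**Problem Full(Ω).** The input is a concurrent game, colourings $\chi_1,\dots,\chi_n$ of its states, a formula built with ∧ and ∨ from the conditions "the $\chi_k$-colours of the play form a word of Ω", and a rational $\varepsilon>0$. The task is to compute the value within $\varepsilon$.

## 3 Posterior-deterministic games

### 3.1 Definition and results

Let $Q,A,B,O,I,J$ be finite sets of states, actions of Max, actions of Min, observations, types of Max and types of Min. A game consists of rational transition probabilities $T(o,q'\mid q,a,b)$, a colouring of $Q$, and a rational distribution $\pi$ on $Q\times I\times J$.

A triple $(q,i,j)$ is drawn from $\pi$. Max learns $i$ and Min learns $j$. In each round they choose $a$ and $b$ simultaneously, $(o,q')$ is drawn from $T$, and $(a,b,o)$ is announced. A strategy maps a player's type and the public history in $(A\times B\times O)^*$ to a distribution on actions.

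**Definition 3.1.** The game is *posterior-deterministic* if for all $q,a,b,o$ at most one $q'$ satisfies $T(o,q'\mid q,a,b)>0$.

The *lower value* is $\sup_\sigma\inf_\tau\mathbb P^{\sigma,\tau}(\Omega)$ and the *upper value* is $\inf_\tau\sup_\sigma\mathbb P^{\sigma,\tau}(\Omega)$. We do not assume that they agree. Let **Post(Ω)** be the problem of computing the lower value of a given posterior-deterministic game within a given $\varepsilon$. The POMDPs of [FGKPV26] are the case $|B|=|I|=|J|=1$.

**Theorem 3.2.** *For every prefix-independent Borel objective Ω, the problems Post(Ω) and Full(Ω) are Turing-reducible to each other in elementary time.*

**Corollary 3.3.** *The lower and upper values of posterior-deterministic games with ω-regular objectives, given by automata, can be approximated in elementary time.*

*Proof.* The product with a deterministic parity automaton preserves posterior-determinism, so we may take Ω to be the parity condition. Positive Boolean combinations of parity conditions are ω-regular. Values of concurrent ω-regular games can be compared with rationals in elementary time [dAM04]. For the upper value, exchange the players and complement the objective. ∎

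Now take colours in $\{\liminf,\limsup\}\times\{\ge,>\}\times\mathbb Z$. Let $\Omega_{\rm MP}$ contain the words whose first two components are eventually constant, and in which the indicated limit of the average weight stands in the indicated relation to $0$.

**Corollary 3.4.** *No algorithm solves Post($\Omega_{\rm MP}$).*

*Proof.* The winner of a deterministic turn-based game with a Boolean combination of liminf and limsup mean-payoff thresholds is undecidable [Vel15]. Such a game has value $0$ or $1$. Negations and thresholds can be absorbed into the colours, which gives an instance of Full($\Omega_{\rm MP}$). ∎

### 3.2 Environments and public states

Let $E$ be the support of $\pi$, and call its elements *environments*. Let $E_j$ be the set of environments in which Min has type $j$.

A *public state* is an element of $S=Q^E$, recording the current state in each environment. The initial one is $s_0$. The public state $s\cdot abo$ replaces each $s(e)$ by its unique successor under $(a,b,o)$, and leaves it unchanged if there is none. Write $P_e(o\mid s,a,b)$ for the probability of $o$ from $s(e)$, and $P(o\mid s,a,b)\in[0,1]^E$ for the vector of these probabilities.

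In environment $e$, Max wins on the set $W_e\subseteq S^\omega$ of sequences whose $e$-components have colours in Ω. This set is Borel and prefix-independent.

For $c\in\mathbb R_{\ge0}^E$, let $|c|$ be the sum of its entries. It is a *belief* if $|c|=1$. We write $\|\cdot\|$ for the 1-norm and $\langle\cdot,\cdot\rangle$ for the inner product. Other products of vectors are componentwise. Vectors $x\in\mathbb R_{\ge0}^I$ and $y\in\mathbb R_{\ge0}^J$ act on $\mathbb R^E$ through the types.

A family $\mathbf x=(x_a)_{a\in A}$ in $\mathbb R_{\ge0}^I$ is a *move* of Max if $\sum_ax_a=\mathbf 1$. Moves $\mathbf y=(y_b)_{b\in B}$ of Min are defined in the same way. For functions $(f_s)_{s\in S}$ on $\mathbb R_{\ge0}^E$ and arbitrary non-negative families $\mathbf x,\mathbf y$, put
$$f_{s,a,b}(c)=\sum_o f_{s\cdot abo}\big(c\,P(o\mid s,a,b)\big),\qquad f_s[c;\mathbf x,\mathbf y]=\sum_{a,b}f_{s,a,b}(c\,x_ay_b).$$

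### 3.3 Guarantees

Let $g=(g_e)_{e\in E}$ be bounded, Borel, prefix-independent payoffs. The *guarantee* of a strategy $\sigma$ from $(s,c)$ is the vector in $\mathbb R^J$ given by
$$G^\sigma_s(c)(j)=\inf_\tau\sum_{e\in E_j}c(e)\,\mathbb E^{\sigma,\tau}_{s,e}[g_e].$$
Define $G^{\sigma,b}_s(c)$ in the same way, with $\tau$ required to begin with $b$.

Min's types choose their strategies independently, so the lower value is $V^g_s(c)=\sup_\sigma\langle G_s^\sigma(c),\mathbf 1\rangle$. More generally,
$$V^g_s(cy)=\sup_\sigma\,\langle G^\sigma_s(c),y\rangle.\tag{1}$$
If $\sigma$ has first move $\mathbf x$ and continuations $\sigma[abo]$, then, componentwise,
$$G^\sigma_s(c)=\min_bG^{\sigma,b}_s(c),\qquad G^{\sigma,b}_s(c)=\sum_{a,o}G^{\sigma[abo]}_{s\cdot abo}\big(c\,x_aP(o\mid s,a,b)\big).\tag{2}$$
The continuations can be chosen independently. Hence, for every non-negative family $\mathbf y$,
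$$\sup_\sigma\sum_b\langle G^{\sigma,b}_s(c),y_b\rangle=\max_{\text{moves }\mathbf x}V^g_s[c;\mathbf x,\mathbf y].\tag{3}$$

We write $V$ for $V^g$ when $g_e$ is the indicator of $W_e$. Our goal is to approximate $V_{s_0}(\pi)$.

**Lemma 3.5.** *The map $x\mapsto V_s(cx)$ is superadditive and the map $y\mapsto V_s(cy)$ is subadditive. Moreover, over moves,*
$$V_s(c)=\max_{\mathbf x}\min_{\mathbf y}V_s[c;\mathbf x,\mathbf y]=\min_{\mathbf y}\max_{\mathbf x}V_s[c;\mathbf x,\mathbf y].$$

*Proof.* Subadditivity follows from (1). For superadditivity, take strategies $\sigma$ and $\sigma'$. Let type $i$ follow $\sigma$ with probability $x(i)/(x(i)+x'(i))$, and $\sigma'$ otherwise. Against every $\tau$, the payoff at $c(x+x')$ is the payoff of $\sigma$ at $cx$ plus that of $\sigma'$ at $cx'$.

By (2), $V_s(c)=\sup_\sigma\min_{\mathbf y}\sum_b\langle G_s^{\sigma,b}(c),y_b\rangle$. Since strategies can be mixed, the matrices dominated by some $(G_s^{\sigma,b}(c))_b$ form a convex set. The minimax theorem and (3) give the min-max formula. Finally, $V_s$ is continuous and positively homogeneous, so $V_s[c;\mathbf x,\mathbf y]$ is continuous, concave in $\mathbf x$ and convex in $\mathbf y$. A second use of the minimax theorem gives the other formula. ∎

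## 4 Description of the algorithm

The equation of Lemma 3.5 does not mention the objective, and it has many solutions. The algorithm lists its approximate solutions and uses an oracle for Full(Ω) to choose between them.

**Parameters.** Fix a rational $\varepsilon\in(0,1)$. Let $\rho$ be the least positive difference between two numbers among $0$ and the $P_e(o\mid s,a,b)$. Let
$$N=\lceil |E|+|A|+|B|+1/\rho+1/\varepsilon\rceil.$$
The notation $O(t)$ stands for a quantity of absolute value at most $N^kt$, where $k$ is an absolute constant.

Set $\delta_0=N^{-k_0}$. The absolute constant $k_0$ is chosen so that the finitely many estimates of the form $O(\delta^{n+1})\le\delta^n/100$ used below hold for all $\delta\le\delta_0$. Set $\delta_{k+1}=\delta_k^{80}$ and $\kappa=\delta_{|S|}$.

### 4.1 Candidates

**Definition 4.1.** A *candidate* is a family of functions
$$f_s(c)=\max_{\Gamma\in\mathcal F_s}\min_{\gamma\in\Gamma}\langle\gamma,c\rangle,$$
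where each $\mathcal F_s$ is a non-empty collection of non-empty subsets of $\{0,\kappa,2\kappa,\dots,1\}^E$, such that for all arguments:

- (C1) $f_s(cx+cx')\ge f_s(cx)+f_s(cx')-2\kappa|cx+cx'|$;
- (C2) $f_s(cy+cy')\le f_s(cy)+f_s(cy')+2\kappa|cy+cy'|$;
- (C3) some move $\mathbf x$ satisfies $f_s[c;\mathbf x,\mathbf y]\ge f_s(c)-2\kappa|c|$ for all moves $\mathbf y$;
- (C4) some move $\mathbf y$ satisfies $f_s[c;\mathbf x,\mathbf y]\le f_s(c)+2\kappa|c|$ for all moves $\mathbf x$.

It is *accurate* if $|f_s(c)-V_s(c)|\le\kappa|c|$ for all $s$ and $c$.

Candidates are positively homogeneous, monotone and 1-Lipschitz. There are finitely many, and they can be listed because (C1)–(C4) are first-order sentences over the reals.

An accurate candidate exists. For each $\sigma$, round the vectors $(\mathbb P^{\sigma,\tau}_{s,e}(W_e))_e$ down to the grid, and collect them over all $\tau$ in a set $\Gamma_\sigma$. Take $\mathcal F_s=\{\Gamma_\sigma\}_\sigma$. The resulting function is within $\kappa|c|$ of $V_s(c)$, and so satisfies (C1)–(C4) by Lemma 3.5.

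### 4.2 The contact point of two candidates

Let $U$ and $L$ be candidates with $U_{s_0}(\pi)>L_{s_0}(\pi)+\varepsilon$. Put
$$K=\frac4\varepsilon,\qquad\eta=\frac{\varepsilon}{2|E|},\qquad\mu=\frac{\eta}{8|E|},\qquad H(c)=\sum_e\sqrt{c(e)|c|},$$
and
$$\Psi_s(c,\theta)=U_s(c)-L_s(\theta c)-K\sum_ec(e)(1-\theta(e))^2-\eta H(c).$$
Let $(s^*,p,\theta)$ maximise $\Psi$ over public states, beliefs and $[0,1]^E$. The maximum $M$ lies in $[\varepsilon/2,1]$, and an algebraic maximiser can be computed.

*Until the end of Section 6, we discard the environments outside the support of $p$, and the types that then no longer occur.* Define vectors
$$\ell(e)=\tfrac12\big(p(e)^{-1/2}+H(p)\big),\qquad\alpha=2K(1-\theta),\qquad\beta=K(1-\theta^2)+M+\eta\ell,$$
and recentre the candidates:
$$u_s(c)=U_s(c)-\langle\beta,c\rangle,\qquad w_s(c)=L_s(\theta c)-\langle\alpha,\theta c\rangle.$$

Since $\langle\ell,p\rangle=H(p)$, the *gap* $w_s(p)-u_s(p)$ equals $M-\Psi_s(p,\theta)$. It is non-negative and vanishes at $s^*$. Therefore one of the intervals $(\delta_{k+1},\delta_k)$ with $k<|S|$ contains no gap. For that $k$, put
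$$\delta=\delta_k,\qquad\lambda=\delta^{16},\qquad C=\{s: w_s(p)-u_s(p)\le\delta^{80}\}.$$
Then $s^*\in C$ and $\kappa\le\delta^{80}$, and every state outside $C$ has gap at least $\delta$.

A triple $(s,a,b)$ with $s\in C$ is *internal* if $P_e(\cdot\mid s,a,b)$ does not depend on $e$ and every observation of positive probability leads to $C$. Otherwise it is an *exit*. A history is *internal* if it uses only internal triples and observations of positive probability. Internal triples play the part of the non-distinguishing end components of [FGKPV26].

We measure the distance from the direction of $p$ by
$$D(c)=\big\|c-|c|p\big\|,\qquad\Delta(c)=D(c)^2/|c|,\qquad\Delta(0)=0.$$
The function $D$ is subadditive. By Cauchy–Schwarz, so is $\Delta$.

**Lemma 4.2.**

*(a) We have $p(e)\ge\eta^2$ and $1-\theta(e)\le\varepsilon/4$. The entries of $\alpha$ and $\beta$ are $O(1)$. The functions $u$ and $w$ are $O(1)$-Lipschitz and satisfy (C1)–(C4).*

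*(b) For all arguments, $w_s(c)-u_s(c)\ge\mu\Delta(c)$ and $w_{s,a,b}(c)-u_{s,a,b}(c)\ge\mu\Delta(c)$.*

*(c) For $s\in C$, both $u_s(p)$ and $w_s(p)$ are $O(\delta^{40})$. If $\|c-p\|\le\eta^2/2$, then both $u_s(c)$ and $-w_s(c)$ are at most $O(\|c-p\|^2+\delta^{40})$.*

*(d) For $s\in C$ and all $x,y$, we have $w_s(px)\le O(\delta^{20})|px|$ and $u_s(py)\ge-O(\delta^{20})|py|$.*

*(e) For every exit, $w_{s,a,b}(p)-u_{s,a,b}(p)\ge3\delta^2$.*

### 4.3 The test game

For $s\in C$, let $X_s$ be the set of distributions $\bar x$ on $A$, with entries in $\kappa\mathbb Z$, such that
$$\sum_a\bar x(a)\,u_{s,a,b}(py)\ge-\delta^7|py|\quad\text{for all }b,y.\tag{4}$$
Let $Y_s$ be the set of distributions $\bar y$ on $B$, with entries in $\kappa\mathbb Z$, such that
$$\sum_b\bar y(b)\,w_{s,a,b}(px)\le\delta^7|px|\quad\text{for all }a,x.\tag{5}$$
These mixed actions use no private information, and they lose little when the opponent uses theirs. The inequalities extend to the convex hulls of $X_s$ and $Y_s$.

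Given a family $\mathbf y$, call $b$ *quiet* if $D(py_b)\le\delta^3|py_b|$. The *quiet part* of $\mathbf y$ is the distribution on quiet actions proportional to $|py_b|$. We use the same terms for families $\mathbf x$.

**Lemma 4.3.** *Let $s\in C$.*

*(a) If $\sum_b|py_b|=1$ and $w_s[p;\mathbf x,\mathbf y]\le\lambda$ for all moves $\mathbf x$, then the quiet part of $\mathbf y$ is well defined and lies in $\operatorname{conv}Y_s$.*

*(b) If $\sum_a|px_a|=1$ and $u_s[p;\mathbf x,\mathbf y]\ge-\lambda$ for all moves $\mathbf y$, then the quiet part of $\mathbf x$ is well defined and lies in $\operatorname{conv}X_s$.*

By (C3), (C4) and Lemma 4.2(c), such families exist. So $X_s$ and $Y_s$ are non-empty.

For each exit, choose a rational $r(s,a,b)$ with
$$u_{s,a,b}(p)+\delta^2\le r(s,a,b)\le w_{s,a,b}(p)-\delta^2.\tag{6}$$
Let $R\ge1$ be an integer bounding all the $|r(s,a,b)|$. Put $m(j)=\sum_{e\in E_j}p(e)$.

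**Definition 4.4.** The *test game* $\mathcal T$ is the following concurrent game. At $s\in C$, the players choose $\bar x\in X_s$ and $\bar y\in Y_s$. Letters $a$ and $b$ are drawn independently from these distributions.

- If $(s,a,b)$ is internal, $o$ is drawn and the game moves to $s\cdot abo$. The new state also records $(a,b,o)$.
- Otherwise the game moves to ⊤ with probability $\frac12(1+r(s,a,b)/R)$, and to ⊥ with the remaining probability.

Max wins at ⊤ and loses at ⊥. She wins a play that stays in $C$ if
$$\sum_{e\in E_j}p(e)\big(\mathbf 1_{W_e}-\beta(e)\big)\ge-\frac\varepsilon8\,m(j)\quad\text{for every }j.\tag{7}$$

Condition (7) is a computable monotone function of the truth values of the $W_e$. If it is not constant, it is a positive formula, true at ⊤ and false at ⊥. If it is constant, we recolour the states of $C$ with ⊤ or ⊥. In both cases $\mathcal T$ is an instance of Full(Ω).

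Give a win the *score* $R$ and a loss the score $-R$, so that an exit has expected score $r(s,a,b)$. Let $z(s)$ be the value of $\mathcal T$ from $s$ on this scale.

**Theorem 4.5.** *If $L$ is accurate, then $z(s)\le\lambda$ for all $s\in C$. If $U$ is accurate, then $z(s)\ge\delta^2/3$ for all $s\in C$.*

### 4.4 The algorithm

1. List all candidates.
2. While the list contains $U,L$ with $U_{s_0}(\pi)>L_{s_0}(\pi)+\varepsilon$, build their test game and use the oracle to estimate $z(s^*)$ within $\delta^2/12$. Delete $L$ if the estimate exceeds $\delta^2/6$, and delete $U$ otherwise.
3. Output $f_{s_0}(\pi)$ for any remaining candidate $f$.

## 5 Correctness and termination of the algorithm

Each iteration deletes a candidate, so the algorithm terminates. By Theorem 4.5 it never deletes an accurate one. Its output is therefore within $\varepsilon+\kappa\le2\varepsilon$ of the lower value. The number $1/\kappa$, the number of candidates and the sizes of all formulas are elementary in the input size.

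Thus Theorem 4.5 gives the reduction from Post(Ω) to Full(Ω). We now prove its two halves, taking Lemmas 4.2 and 4.3 as given.

### 5.1 From the test game to the original game

Assume that $L$ is accurate. In this subsection, guarantees refer to the payoffs $g_e=\theta(e)(\mathbf 1_{W_e}-\alpha(e))$. Their lower value is $w^*_s(c)=V_s(\theta c)-\langle\alpha,\theta c\rangle$, which is within $\kappa|c|$ of $w_s(c)$.

We have $\beta-\theta\alpha=K(1-\theta)^2+M+\eta\ell\ge\varepsilon/2$. Together with $1-\theta\le\varepsilon/4$, this gives $g_e\ge\mathbf 1_{W_e}-\beta(e)+\varepsilon/4$. So (7) implies
$$\sum_{e\in E_j}p(e)\,g_e\ge\frac\varepsilon8\,m(j)\quad\text{for every }j.\tag{8}$$

Suppose that $z(s_1)>\lambda$ for some $s_1\in C$. We find $s_2\in C$ with $w^*_{s_2}(p)\ge\lambda/4$, which contradicts Lemma 4.2(c).

**Promises.** By Theorem 2.1, we can replace the winning set of $\mathcal T$ by a closed subset $Z$ and keep the value from $s_1$ above $\lambda$. Let $\hat z(h)$ be the value of this new game after the internal history $h$, and let $z^*>\lambda$ be the supremum of these numbers. Choose $h_0$ with $\hat z(h_0)\ge z^*-\kappa$, and let $s_2$ be its last state.

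For an internal history $h$ from $s_2$ of length $n$, define the *promise*
$$\phi(h)=\hat z(h_0h)-z^*+\lambda/2-2^{-n}\kappa.$$
Promises are at most $\lambda/2$, and the initial one is at least $\lambda/4$.

Call $h$ *live* if $\phi(h)>-\lambda/2$. Then $\hat z(h_0h)>0$, so $h_0h$ has an extension in $Z$. Since $Z$ is closed and (7) is prefix-independent, *every* play with only live prefixes satisfies (7).

Let $h$ end in $s$. For an internal triple, let $\phi(h,a,b)$ be the mean of $\phi(habo)$ over $o$. For an exit, let $\phi(h,a,b)=r(s,a,b)$. The values $\hat z$ satisfy the one-round optimality equation. The amount subtracted in defining $\phi$ is positive and strictly decreases with $n$. Hence some $\bar x_h\in\operatorname{conv}X_s$ satisfies
$$\sum_{a,b}\bar x_h(a)\bar y(b)\,\phi(h,a,b)>\phi(h)\quad\text{for all }\bar y\in\operatorname{conv}Y_s.\tag{9}$$

**One round.** At a live history $h$ ending in $s$, we give Max two kinds of *options*. Each option has a vector $\xi_b\in\mathbb R^J$ for every $b\in B$.

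1. She switches permanently to a strategy $\sigma$. Then $\xi_b=G_s^{\sigma,b}(p)$.
2. She plays $\bar x_h$, whatever her type. For each $(a,b,o)$, the option says whether she then switches permanently to a specified strategy $\sigma'$ or continues. Continuing is allowed only if $habo$ is internal and live.

In the second kind, $\xi_b$ is a sum over $(a,o)$. A switch contributes $\bar x_h(a)\,G^{\sigma'}_{s\cdot abo}(p\,P(o\mid s,a,b))$. Continuing contributes $\phi(habo)\,m$, multiplied by $\bar x_h(a)$ and by the probability of $o$.

**Claim 5.1.** *Some finite mixture of options satisfies $\xi_b\ge\phi(h)\,m$ for all $b$.*

*Proof.* By separation of convex sets, it suffices to show that every non-negative family $\mathbf y$ with $\sum_b|py_b|=1$ admits an option with $\sum_b\langle\xi_b,y_b\rangle>\phi(h)$.

If $w_s[p;\mathbf x,\mathbf y]>\lambda$ for some move $\mathbf x$, then (3) provides an option of the first kind. Otherwise, Lemma 4.3(a) puts the quiet part $\bar y$ of $\mathbf y$ in $\operatorname{conv}Y_s$. We then use options of the second kind. By (1), a switch after $(a,b,o)$ can contribute arbitrarily close to $\bar x_h(a)\,w^*_{s\cdot abo}(py_bP(o\mid s,a,b))$.

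Let $b$ be quiet. Max continues whenever she may. After an internal triple that leads to a non-live history ending in $s'$, Lemma 4.2(b,d) gives
$$w^*_{s'}(py_b)\ge-O(\delta^{20})|py_b|\ge\phi(habo)|py_b|.$$
At an exit, the Lipschitz bound and (6) give
$$w^*_{s,a,b}(py_b)\ge\big(w_{s,a,b}(p)-O(\delta^3)\big)|py_b|\ge r(s,a,b)|py_b|.$$
So the supremum of the contribution of $b$ is at least $|py_b|\sum_a\bar x_h(a)\phi(h,a,b)$. By (9), the quiet actions together can contribute strictly more than $\phi(h)$ times their total weight.

If $b$ is not quiet, Max always switches. Here $\Delta(py_b)>\delta^6|py_b|$, so (4) and Lemma 4.2(b) give
$$\sum_a\bar x_h(a)\,w^*_{s,a,b}(py_b)\ge(\mu\delta^6-\delta^7-\kappa)|py_b|\ge\phi(h)|py_b|.$$
Summing over $b$ proves the claim. ∎

**The strategy.** From $s_2$, until she switches, Max draws an option in each round from the mixture of Claim 5.1, independently of her type.

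Fix a type $j$ and a strategy of Min, and draw $e\in E_j$ with probability $p(e)/m(j)$. Until Max switches, the law of the play does not depend on $e$. Let $F_n$ be the current promise if she has not switched during the first $n$ rounds, and the final payoff $g_e$ otherwise. By the claim and prefix-independence, $\mathbb E F_n$ is non-decreasing. Hence $\mathbb EF_n\ge\lambda/4$.

On the event that she never switches, the play is independent of $e$ and satisfies (8). The conditional expected payoff on that event is therefore at least $\varepsilon/8$, which exceeds every promise. Letting $n\to\infty$ gives $\mathbb E\,g_e\ge\lambda/4$. Summing over $j$ with weights $m(j)$ gives $w^*_{s_2}(p)\ge\lambda/4$, the desired contradiction. ∎

### 5.2 From the original game to the test game

Assume that $U$ is accurate. Guarantees now refer to $g_e=\mathbf 1_{W_e}-\beta(e)$. Their lower value $u^*_s(c)$ is within $\kappa|c|$ of $u_s(c)$.

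Choose $s_1\in C$ minimising $z$. By Lemma 4.2(c), there is a strategy $\sigma$ with $\langle G^\sigma_{s_1}(p),\mathbf 1\rangle\ge-O(\delta^{40})$.

**Following σ.** Let $h$ be an internal history from $s_1$ that is compatible with $\sigma$ and ends in $s$. Let $x_h(i)$ be the product of the probabilities that type $i$ gives to Max's actions in $h$. Define $x_{ha}$ likewise, including one further action $a$. Put
$$p_h=\frac{px_h}{|px_h|},\qquad p_{ha}=\frac{px_{ha}}{|px_{ha}|},\qquad\nu_h(a)=\frac{|px_{ha}|}{|px_h|},$$
ignoring actions with $\nu_h(a)=0$. Define
$$\xi_h=G_s^{\sigma[h]}(p_h),\qquad\zeta(h)=\langle\xi_h,\mathbf 1\rangle,\qquad\zeta(h,a,b)=\sum_o\big\langle G^{\sigma[habo]}_{s\cdot abo}(p_{ha}P(o\mid s,a,b)),\mathbf 1\big\rangle.$$
By (1) and (2), for all $a$ and $b$,
$$\zeta(h)\le\sum_{a'}\nu_h(a')\zeta(h,a',b),\qquad\zeta(h,a,b)\le u^*_{s,a,b}(p_{ha}).\tag{10}$$
For an internal triple, $\zeta(h,a,b)$ is the mean of $\zeta(habo)$ over $o$. Also, $\zeta(h)\le u_s^*(p_h)\le O(\delta^{20})$ by Lemma 4.2(b,d).

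In this subsection, call $h$ *live* if $\zeta(h)>-\lambda/2$. The empty history is live.

At a live history, consider the family $x_a=x_{ha}/|px_h|$. By (2), every move $\mathbf y$ satisfies $u^*_s[p;\mathbf x,\mathbf y]\ge\zeta(h)$, and hence $u_s[p;\mathbf x,\mathbf y]\ge-\lambda$. By Lemma 4.3(b), the distribution $\nu_h$ conditioned on quiet actions lies in $\operatorname{conv}X_s$.

Max plays $\mathcal T$ as follows. At a live history, she *stops* with the probability that $\nu_h$ gives to non-quiet actions. Otherwise she plays a mixture over $X_s$ whose mean is the conditioned distribution. She also stops at the first non-live history. Once she has stopped, she plays a $\kappa$-optimal strategy of $\mathcal T$ from the current state, which gives expected score at least $z(s_1)-\kappa$.

Fix any strategy of Min in $\mathcal T$.

**Claim 5.2.** *Almost every play with no stop and no exit satisfies (7).*

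*Proof.* Let $h$ be live and end in $s$. Then $u_s(p_h)\ge-\lambda$ and $w_s(p_h)\le O(\delta^{20})$. Lemma 4.2(b) gives $\|p_h-p\|=O(\delta^8)$.

Fix $j$. Let $y$ equal $1-\delta^8$ at $j$ and $1$ elsewhere. By (1) and Lemma 4.2(c),
$$\zeta(h)-\delta^8\xi_h(j)\le u^*_s(p_hy)\le O(\delta^{16}).$$
Hence $\xi_h(j)\ge-O(\delta^8)$.

Let $\tau(h)$ be the conditional law of the next letter $b$ in $\mathcal T$, given that the letters so far form $h$ and Max has not stopped. Where this is undefined, choose $\tau(h)$ arbitrarily. Let $\mathbb P$ be the law of the original game from $(s_1,p)$ when Max uses $\sigma$ and all types of Min use $\tau$.

In $\mathcal T$, the probability of producing an internal history $h$ without stopping is either $0$ or the product of the successive probabilities given by $\nu$, $\tau$ and $P$. This product is $\mathbb P(h)$. So the law of the plays with no stop and no exit is dominated by $\mathbb P$, and it suffices to argue under $\mathbb P$.

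Under $\mathbb P$, the conditional law of $e$ given an internal history $h$ is $p_h$. By the definition of guarantees,
$$\mathbb E\big[\mathbf 1_{e\in E_j}\,g_e\mid h\big]\ge\xi_h(j).$$
By Lévy's upward theorem, along almost every play the conditional laws of $e$ converge to some $p_\infty$, and the left side converges to $\sum_{e\in E_j}p_\infty(e)g_e$. If all prefixes are live, then $\|p_\infty-p\|=O(\delta^8)$. Consequently
$$\sum_{e\in E_j}p(e)g_e\ge-O(\delta^8)\ge-\frac\varepsilon8\,m(j),$$
where we used $m(j)\ge\eta^2$. ∎

**The score.** Let $F_n=\zeta(h_n)$ as long as there has been no stop and no exit, where $h_n$ is the history after $n$ rounds. Freeze the process at $-\lambda/2$ after a stop, and at $r(s,a,b)-\delta^2/2$ after an exit.

This bounded process is a submartingale. To see this, let $\bar y\in\operatorname{conv}Y_s$ be the mean of Min's current mixed action. For a non-quiet $a$, (10), (5) and Lemma 4.2(b) give
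$$\sum_b\bar y(b)\zeta(h,a,b)\le\delta^7-\mu\delta^6+\kappa\le-\lambda/2.$$
For a quiet $a$ and an exit $(s,a,b)$, (10) and (6) give
$$\zeta(h,a,b)\le u_{s,a,b}(p)+O(\delta^3)\le r(s,a,b)-\delta^2/2.$$
At a non-live history, $\zeta\le-\lambda/2$. Thus freezing only increases the right side of the first inequality in (10), averaged over $\bar y$.

We now compare the expected score with $\limsup F_n$. After an exit, the score exceeds it by $\delta^2/2$. After a stop, the score exceeds it by at least $z(s_1)-\kappa+\lambda/2$. On the remaining plays the score is almost surely $R$, by Claim 5.2, and so exceeds it by at least $\delta^2/2$. Min's strategy was arbitrary, so
$$z(s_1)\ge-O(\delta^{40})+\min\{\delta^2/2,\ z(s_1)-\kappa+\lambda/2\}.$$
Since $\lambda/2>\kappa+O(\delta^{40})$, the minimum cannot be its second term. Hence $z(s_1)\ge\delta^2/3$. As $s_1$ minimises $z$, this completes the proof of Theorem 4.5. ∎

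## 6 Candidates near their contact point

### 6.1 Proof of Lemma 4.2

Replacing a vector $\theta'$ by $\min(\theta',1)$ does not decrease $\Psi$, because $L$ is monotone. By homogeneity,
$$\Psi_s(c,\theta')\le M|c|\quad\text{for all }s\text{ and all }c,\theta'\ge0.\tag{11}$$

**(a)** Set one positive entry $p(e)$ to zero. This lowers $U_{s^*}$ by at most $p(e)$ and lowers $H$ by at least $\sqrt{p(e)}$. It increases neither the $L$-term nor the quadratic penalty. By (11), $M\ge M-p(e)+\eta\sqrt{p(e)}$, so $p(e)\ge\eta^2$.

Raising $\theta(e)$ to $1$ cannot increase $\Psi$. Since $L$ is 1-Lipschitz, this gives $K(1-\theta(e))^2\le1-\theta(e)$. Hence $1-\theta(e)\le\varepsilon/4$.

The bounds on $\alpha$, $\beta$ and the Lipschitz constants follow. Conditions (C1)–(C4) are preserved by subtracting the same linear function at all states, and by multiplying the argument by $\theta\le1$.

**(b)** Expanding the squares gives
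$$\langle\ell,c\rangle-H(c)=\sum_e\frac{\big(\sqrt{c(e)}-\sqrt{|c|p(e)}\big)^2}{2\sqrt{p(e)}}\ge\sum_e\frac{(c(e)-|c|p(e))^2}{8|c|}\ge\frac\mu\eta\,\Delta(c).$$
Let $c'$ vanish wherever $c$ does. Apply (11) with $\theta'=\theta c'/c$, and use the componentwise identity
$$\frac{(c-\theta c')^2}{c}=(1-\theta^2)c-2(1-\theta)\theta c'+\theta^2\frac{(c'-c)^2}{c}.$$
We obtain
$$u_s(c)-w_s(c')\le K\sum_{e:\,c(e)>0}\frac{(c'(e)-c(e))^2}{c(e)}-\mu\Delta(c).\tag{12}$$
Taking $c'=c$ gives the first statement. The second follows by subadditivity of $\Delta$.

**(c)** Take $c=p$ and $c'=(1\pm t)p$ in (12). For $s\in C$, homogeneity gives $t|w_s(p)|\le\delta^{80}+Kt^2$. With $t=\delta^{40}$, this bounds $w_s(p)$, and hence $u_s(p)$. The other two bounds are (12) for the pairs $(c,p)$ and $(p,c)$, where all denominators are at least $\eta^2/2$.

**(d)** Normalise $|px|=1$, so that the entries of $x$ are at most $\eta^{-2}$. Let $t=\delta^{20}$. By (C1) and (c),
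$$t\,w_s(px)\le w_s(p)-w_s(p-tpx)+2\kappa\le O(\delta^{40}).$$
The bound on $u_s(py)$ follows in the same way from (C2).

**(e)** The difference is a sum over observations, and its terms are non-negative by (b). Suppose first that the probability of some $o$ depends on $e$. Then $c=p\,P(o\mid s,a,b)$ satisfies $D(c)\ge\eta^2\rho$, and the corresponding term is at least $\mu\eta^4\rho^2$. Otherwise, some observation has the same probability in all environments, at least $\rho$, and leads outside $C$. Its term is at least $\rho\delta$. Both bounds exceed $3\delta^2$. ∎

### 6.2 Proof of Lemma 4.3

The properties of $u$ and $w$ in Lemma 4.2 are unchanged when we exchange the players and replace $(u,w)$ by $(-w,-u)$. It therefore suffices to prove (a).

Put $y=\sum_by_b$. The family $(y_b/y)_b$ is a move, once completed arbitrarily on the types where $y$ vanishes. So (C3), applied at a point of the form $cy$, can be used against $\mathbf y$.

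*The family $\mathbf y$ reveals little.* By (C3) for $u$ at $py$, and Lemma 4.2(d), some move $\mathbf x$ has $u_s[p;\mathbf x,\mathbf y]\ge-O(\delta^{20})$. By hypothesis, $w_s[p;\mathbf x,\mathbf y]\le\delta^{16}$. Lemma 4.2(b) and subadditivity of $\Delta$ give
$$\sum_b\Delta(py_b)\le\sum_{a,b}\Delta(px_ay_b)=O(\delta^{16}).$$
Thus the non-quiet actions have total weight $O(\delta^{10})$, and the quiet part $\bar y$ is well defined. By Cauchy–Schwarz, $\sum_bD(py_b)=O(\delta^8)$. Therefore
$$\|py-p\|=O(\delta^8),\qquad\sum_b\|py_b-\bar y(b)p\|=O(\delta^8).\tag{13}$$

*The quiet part satisfies (5).* Fix an action $a$ and a vector $x$ with $|px|=1$. Let $t=\delta^8$, so that $tx\le\mathbf 1$. Apply (C3) for $w$ at $py(\mathbf 1-tx)$. By (13) and Lemma 4.2(c), there is a move $\mathbf x'$ with
$$w_s[p(\mathbf 1-tx);\mathbf x',\mathbf y]\ge w_s\big(py(\mathbf 1-tx)\big)-2\kappa\ge-O(\delta^{16}).$$
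Multiply each component of $\mathbf x'$ by $\mathbf 1-tx$, and add $tx$ to the component of $a$. The result is a move $\mathbf x$. By the hypothesis and (C1),
$$\delta^{16}\ge w_s[p;\mathbf x,\mathbf y]\ge t\sum_bw_{s,a,b}(pxy_b)-O(\delta^{16}).$$
Dividing by $t$, and using (13) and the Lipschitz bound, we get
$$\sum_b\bar y(b)\,w_{s,a,b}(px)\le O(\delta^8).$$

Finally, $\bar y$ is a convex combination of distributions with entries in $\kappa\mathbb Z$ that lie within distance $|B|\kappa$ of it. Each of them satisfies the last inequality with the bound $O(\delta^8)\le\delta^7$, and so belongs to $Y_s$. ∎

## 7 The converse reduction

Consider an instance $\mathcal T$ of Full(Ω) with colourings $\chi_1,\dots,\chi_n$. Write its objective Φ in conjunctive normal form, with non-empty clauses $K_1,\dots,K_d\subseteq\{1,\dots,n\}$. Duplicating actions, we may assume that all states have the same action sets. Put
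$$v_1=\frac1n,\qquad v_0=\Big(1-\frac1d\Big)v_1.$$

We build a posterior-deterministic game $\mathcal G$. A clause $j$ is drawn uniformly, and then an index $k\in K_j$ is drawn uniformly. Min learns $j$, and Max learns nothing. They play $\mathcal T$ and observe its states. The hidden state also stores $(j,k)$, and it is coloured by $\chi_k$.

Each player has one extra action, *resign*, which ends the game in an observed state ⊤ or ⊥. The probability of ⊤ is $v_0$ if Max resigns, and $v_1$ if only Min does. Given $j$ and a play without resignation, Max wins with probability $0$ if clause $j$ is false, and with probability at least $v_1$ if it is true.

**Lemma 7.1.** *The lower value of $\mathcal G$ is $v_0+(v_1-v_0)\,\mathrm{val}(\Phi)$.*

*Proof.* Fix $\gamma>0$. By Theorem 2.1, Max has a strategy in $\mathcal T$ that ensures a closed set $Z\subseteq\Phi$ with probability at least $\mathrm{val}(\Phi)-\gamma$. In $\mathcal G$ she follows it, and resigns as soon as the history has no extension in $Z$.

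Fix a type of Min, and prolong his strategy arbitrarily past any resignation to obtain a play of $\mathcal T$. If that play lies in $Z$, Max receives at least $v_1$. Otherwise someone resigns, and she receives at least $v_0$. This proves the lower bound.

For the upper bound, fix a strategy $\sigma$ of Max. Let $\tau$ be a $\gamma$-optimal strategy of Min in $\mathcal T$. Let $\mathbb P$ be the law of the play when all types follow $\tau$ and never resign. Let $F_j$ be the event that Max never resigns and clause $j$ is false.

Choose a time $t$ and events $F'_j$ determined by the first $t$ rounds, such that each $F_j\triangle F_j'$ has probability at most $\gamma$, and Max resigns after round $t$ with probability at most $\gamma$. Let type $j$ follow $\tau$, except that he resigns in round $t+1$ if $F'_j$ has not occurred.

Couple the plays of all types with one play drawn from $\mathbb P$. Outside an event of probability at most $(d+1)\gamma$, there are two cases.

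- Max resigns by round $t$, and she receives $v_0$.
- Max never resigns. She receives $v_1$ against the types whose clauses are true, and $0$ against the others. The average over types is $v_1$ if Φ holds, and at most $v_0$ otherwise.

The probability that Max never resigns and Φ holds is at most $\mathrm{val}(\Phi)+\gamma$. Letting $\gamma\to0$ proves the upper bound. ∎

Since $v_1-v_0=1/(nd)$, this reduces Full(Ω) to Post(Ω) and completes the proof of Theorem 3.2.

## 8 Conclusion

For prefix-independent Borel objectives, approximating lower values of posterior-deterministic games is equivalent to approximating values of fully observable games with positive Boolean combinations of the same objective. This gives an algorithm for all ω-regular specifications, against a concurrent adversary and with private initial information on both sides.

Our algorithm is elementary, but on POMDPs with reachability objectives it is slower than that of [FGKPV26], and we do not know the exact complexity of the problem. The proof also relies on actions and observations being public. It does not cover players who receive further private signals during the play.
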